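\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{flushleft}
{\Large\textbf{Asymptotically optimal axon wiring for percolation in a geometric model of neuronal cultures}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In the directed geometric model of Tyukin et al., one neuron connects to another when a disc of radius $R$ at the tip of its axon overlaps the other neuron's dendritic disc. All axons have length $H$ and a uniformly random direction, and the critical concentration $B_c$ is estimated numerically. We determine how far $B_c$ can be lowered with the same amount of wire. Neurons form a planar Poisson process, axon vectors are drawn independently from an arbitrary law of mean length at most $H$, and percolation means an infinite directed path. We prove that, as $H/R\to\infty$, the least threshold is
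\[
\frac14+(2+o(1))\,\frac{R^2}{H^2}\log^2\frac HR .
\]
If the law must be isotropic, or only centrally symmetric, the same formula holds with $\log^3$ in place of $\log^2$. For the original fixed-length axons, the threshold exceeds $1/4$ by at least a constant times $R/H$. We also find how every asymptotically optimal family of laws divides its wire among logarithmic length scales. The division is even in the symmetric case and is given by Kepler's equation in the unrestricted case.

\section*{Author Summary}
A signal can cross a large culture only if each neuron contacts, on average, more than one other. A surplus is needed because axons sometimes end where the signal has already been. We ask how small the surplus can be when the average axon length is prescribed and large. In a simple planar model with independently grown straight axons, we find the answer to leading order. Axons of equal length are far from the best choice: the wire has to be shared among many length scales. A preferred direction of growth gives a further, logarithmic, improvement. In our construction short axons follow this direction, and longer ones turn gradually away from it.

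\section*{Introduction}
Percolation theory gives a simple account of how dissociated neurons become a network. Tyukin et al.~\cite{Tyukin} use it as the first of three levels of description of a developing culture. They regard its directed version, vector percolation, as the most realistic of their geometric models. They compute the critical concentration $B_c$ as a function of the ratio of axon length $H$ to dendritic radius $R$, and report $B_c\le1.4$ for the configurations examined. Their axons have a common length and no preferred direction. This leaves open how much the threshold owes to the amount of wire, and how much to the way it is used.

It is known that the critical mean degree approaches one when connections are spread out. Penrose \cite{Penrose} proved this for undirected models, and Balister, Bollob\'as and Walters \cite{BBW} for directed networks with random transmission regions that overlap little. The rate of approach has been studied for range-$L$ bond percolation on lattices. In the plane the excess over one has order $1/L$, by results of Frei and Perkins \cite{FP} and Hong \cite{Hong1}. Its order is now known in every dimension $d\ge2$ \cite{Hong2,Qiu}. Above six dimensions, van der Hofstad and Sakai \cite{HS} expressed the leading coefficient through return probabilities of a random walk. These rates concern a prescribed kernel, which is not optimized.

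Optimal distributions of lengths have been studied for other objectives. Examples are distances in small-world networks with a wiring cost \cite{Li,Petermann} and random search, for which Cauchy walks are nearly optimal \cite{GK}. Percolation with a preferred axon direction was simulated in \cite{Caravelli}. We know of no earlier determination, even up to constant factors, of the least excess degree needed for percolation under a length budget.

In this work we solve that problem asymptotically for the model of \cite{Tyukin}, including the leading constant. The optimal laws have many length scales and change shape as $H/R$ grows, so the lower bound has to hold uniformly over all laws. We obtain such a bound from a martingale identity for the Fourier transform of a cluster. It leads to an extremal problem for characteristic functions, which we reduce to the planar isoperimetric inequality.

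The paper is organized as follows. Results defines the model and states the optimal thresholds and the structure of optimal laws. Materials and Methods contains the estimates behind these statements and the construction of the laws. After the Conclusion, the Appendix gives all proofs.

\section*{Results}

\subsection*{Model}

\paragraph{Geometric model}
Cell bodies form a Poisson process of intensity $n$ in $\Real^2$. Independently of everything else, a neuron at $x$ receives an axon vector $\xi$ with law $\mu$. Its \emph{tip} is $x+\xi$. There is a link from this neuron to a neuron at $y$ if the discs of radius $R$ about $x+\xi$ and $y$ overlap. As in \cite{Tyukin}, the concentration is $B=\pi R^2n$. The mean number of outgoing links is therefore
\[
z=4B .
\]
We place an extra tip at the origin. Let $B_c(\mu)$ be the infimum of those $B$ for which this tip reaches infinitely many neurons along directed paths with positive probability. Comparison with a branching process gives $B_c(\mu)\ge1/4$.

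Case 3 of \cite{Tyukin}, in the infinite-size limit, corresponds to the uniform law on the circle $|\xi|=H$. We call $\mu$ \emph{isotropic} if it is invariant under rotations, and \emph{symmetric} if it is invariant under $\xi\mapsto-\xi$. Logarithms are natural.

\paragraph{The least threshold for a given amount of wire}
Our main result allows every law with $\E|\xi|\le H$.

\begin{prop}\label{p:main}
As $H/R\to\infty$,
\begin{align}
\inf_{\E|\xi|\le H}B_c(\mu)&=\frac14+(2+o(1))\frac{R^2}{H^2}\log^2\frac HR,\label{e:main1}\\
\inf_{\E|\xi|\le H,\ \mu\ \mathrm{symmetric}}B_c(\mu)&=\frac14+(2+o(1))\frac{R^2}{H^2}\log^3\frac HR.\label{e:main2}
\end{align}
Formula \eqref{e:main2} also holds for the infimum over isotropic laws.
\end{prop}
This proposition and all those below are proved in the Appendix.

\paragraph{Structure of optimal wiring}
For $s\in[0,1]$, let $p(s)\in[0,1]$ be the unique solution of
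\begin{equation}\label{e:kepler}
\pi p-\sin(\pi p)=\pi s .
\end{equation}
This is Kepler's equation with eccentricity one. Define
\[
P_\mu(s)=\frac1H\,\E\big[\,|\xi|\,;\ |\xi|\le H(H/R)^{2s}\big],
\]
the share of the budget spent on axons no longer than $H(H/R)^{2s}$.

\begin{prop}\label{p:profile}
Let $H/R\to\infty$, let $\mu_H$ be laws with $\E|\xi|\le H$, and fix $s\in(0,1)$.
\begin{enumerate}
\item If $B_c(\mu_H)$ has the asymptotic value \eqref{e:main1}, then $P_{\mu_H}(s)\to p(s)$.
\item If the laws are symmetric and $B_c(\mu_H)$ has the asymptotic value \eqref{e:main2}, then $P_{\mu_H}(s)\to s$.
\end{enumerate}
\end{prop}

In both cases the wire is spread, on a logarithmic scale, over the whole range from $H$ to $H^3/R^2$. The even division in statement 2 is the one produced by a length density proportional to $r^{-2}$ on this range.

\subsection*{Comparison with axons of fixed length}
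If the second moment of the length is constrained, the excess is larger by a power of $H/R$.

\begin{prop}\label{p:fixed}
There is an absolute constant $c>0$ such that, whenever $H\ge4R$ and $\E|\xi|^2\le H^2$,
\[
B_c(\mu)\ge\frac14+c\,(R/H)^{4/3}.
\]
If also $\E\xi=0$, then $B_c(\mu)\ge\frac14+c\,R/H$.
\end{prop}

The last bound applies to the law used in \cite{Tyukin}. Thus redistributing the same wire, even isotropically, lowers the excess from at least order $R/H$ to order $(R/H)^2\log^3(H/R)$.

\section*{Materials and Methods}

\subsection*{Units and notation}
From now on we choose the unit of length so that the disc $U$ of radius $2R$ about the origin has area one. Then $R^2=1/(4\pi)$ and $n=z$. Put
\[
\eta=\eta(\mu)=4B_c(\mu)-1 .
\]
Proposition \ref{p:main} says that the infimum of $\eta$ is $(2+o(1))\log^qH/(\pi H^2)$, where $q=2$ in \eqref{e:main1} and $q=3$ in \eqref{e:main2}.

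Let $\beta=\one_U$ and $D=\mu*\beta$. Both are probability densities. We write $\hat f(k)=\int e^{ik\cdot x}f(x)\,dx$ and $x\wedge y=x_1y_2-x_2y_1$, and denote the area of a set $W$ by $|W|$. Unless stated otherwise, $z=1-\delta$ with $0<\delta<1$. Since $0\le1-\hat\beta(k)\le|k|^2$,
\begin{equation}\label{e:den}
|1-z\hat D(k)|\le|1-\hat\mu(k)|+\delta+|k|^2 .
\end{equation}

\subsection*{Exploration of a cluster}
Let $\mathcal C$ be the set of neurons reached from the tip at the origin. Let $N$ be the number of their tips, counting the initial one as well. Place a translate of $U$ at each of these tips. Denote the union of these discs by $W$, and the number of discs covering $x$ by $F(x)$. Put
\[
\chi=\E|W|,\qquad Y=N-|W|=\int(F-1)_+\,dx .
\]

We scan the discs one after another, at unit area per unit time, and skip the parts already scanned. Cell bodies are found at the times of a Poisson process of rate $z$, and the scan ends at time $|W|$. At any stopping time, the neurons outside the scanned set still form a Poisson process of the original intensity. Filling the skipped parts with independent neurons embeds the tips in a branching random walk. This walk has Poisson offspring of mean $z$ and independent steps of density $D$. Wald's identity and the moments of the total progeny give
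\begin{equation}\label{e:mom}
\chi\le\E N=1+z\chi\le\delta^{-1},\qquad \E N^2\le\delta^{-3},\qquad \E Y=1-\delta\chi .
\end{equation}
For the standard properties of Poisson processes used here, including Mecke's formula, see \cite{LP}.

\subsection*{From thresholds to a Fourier integral}
The first estimate requires no assumption on the shape of $\mu$.

\begin{prop}\label{p:lower}
There is an absolute constant $C_0$ such that, for every law $\mu$ and every $\delta\in(0,1)$ with $\delta\ge\eta$,
\[
\eta\ge\frac1{8\pi^2}\int_{\Real^2}
\frac{\big(z^2|\hat\beta\hat D|^2-C_0(\eta/\delta)^{1/3}\big)_+}{|1-z\hat D|^2}\,dk .
\]
\end{prop}

A converse with the same constant holds after a small modification of the law. Define
\begin{equation}\label{e:b}
b(\mu,\delta)=\frac1{8\pi^2}\int_{\Real^2}\hat\beta^{\,2}\left(\frac1{|1-z\hat D|^2}-1\right)dk .
\end{equation}

\begin{prop}\label{p:upper}
For every $\eps\in(0,1/10)$ there is a constant $C_\eps$ with the following property. Suppose that $H\ge1$, $\E|\xi|\le H$, $\delta H^2\ge C_\eps$ and $b(\mu,\delta)\le\eps\delta$. Then some mixture $\mu'$ of $\mu$ with the uniform laws on two discs centered at the origin has mean length at most $(1+3\eps)H$ and satisfies
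\[
\eta(\mu')\le(1+6\eps)\,\eps\delta .
\]
\end{prop}

The idea of relating the excess degree to collisions in a branching walk is established; see \cite{BDS,FP,Hong2,Qiu}. So is the comparison of blocks with oriented percolation. Here the two added kinds of axons let us use disjoint blocks and preserve the leading constant.

\subsection*{Minimization of the integral}
Let $\zeta$ be a random vector with $\E|\zeta|\le1$; in applications $\zeta=\xi/H$. Put
\[
\psi(k)=1-\E e^{ik\cdot\zeta},\qquad V(r)=\E[\zeta\,;\,|\zeta|<r],\qquad
\Delta(S)=\E\big[\,|V(|\zeta|)\wedge\zeta|\,;\,S\big],
\]
where $S$ is an event. Let $\nu$ be the distribution of the direction of $\zeta$, weighted by $|\zeta|$. Its total mass $|\nu|$ is at most one. For finite measures on the unit circle write $Q(\nu,\nu')=\iint|u\wedge u'|\,\nu(du)\,\nu'(du')$. The Fourier series of $|\sin\vartheta|$ gives
\begin{equation}\label{e:iso}
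Q(\nu,\nu)=\frac2\pi|\nu|^2-\frac4\pi\sum_{j\ge1}\frac{\big|\int e^{2ij\vartheta}\,d\nu\big|^2}{4j^2-1}\le\frac2\pi .
\end{equation}
This is the classical isoperimetric inequality for centrally symmetric convex sets, in the Fourier form that goes back to Hurwitz. With an independent copy $\zeta'$ of $\zeta$, it yields
\begin{equation}\label{e:Delta}
\Delta(S)\le\E\big[\,|\zeta'\wedge\zeta|\,;\,|\zeta'|<|\zeta|\big]\le\tfrac12Q(\nu,\nu)\le\frac1\pi .
\end{equation}

\begin{prop}\label{p:var}
For an annulus $\mathcal A=\{t_1\le|k|\le t_2\}$, put $K=\log(t_2/t_1)$ and
\[
\mathcal I(\mathcal A)=\int_{\mathcal A}\frac{dk}{(|\psi(k)|+K^{-2}|k|)^2},\qquad
S=\Big\{\frac1{Kt_2}\le|\zeta|\le\frac K{t_1}\Big\}.
\]
As $K\to\infty$, uniformly over annuli and over laws with $\E|\zeta|\le1$:
\begin{enumerate}
\item $K^2/\mathcal I(\mathcal A)\le\frac14\Delta(S)+o(1)$;
\item if $\zeta$ is symmetric, then $K^3/\mathcal I(\mathcal A)\le\frac1{2\pi}\big(\E[|\zeta|;S]\big)^2+o(1)$.
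\end{enumerate}
\end{prop}

\subsection*{Construction of nearly optimal laws}
Fix $\eps\in(0,1/10)$ and let $K=2\log H$. Let $r_j$ be the points of a Poisson process on $[1,e^K]$ with intensity $dr/(Kr^2)$, and let $\zeta_0$ be an independent standard Gaussian vector. We take
\begin{equation}\label{e:law}
\xi=H\zeta,\qquad \zeta=\eps\zeta_0+(v_0,0)+\sum_jr_jw_j .
\end{equation}
Given $\zeta_0$ and the $r_j$, the vectors $w_j$ are chosen independently, in one of two ways.

\smallskip\noindent
\emph{Isotropic law.} Here $v_0=0$ and $w_j$ is uniform on the unit circle.

\smallskip\noindent
\emph{Directed law.} With $p$ from \eqref{e:kepler}, put
\[
v_*(s)=\frac2\pi\sin\frac{\pi p(s)}2,\qquad v(s)=v_*\big(\eps+(1-\eps)s\big),\qquad
w^\pm(s)=\Big(v'(s),\ \pm\frac1{\pi v(s)}\Big).
\]
Take $v_0=v(0)$ and $w_j=w^\pm(K^{-1}\log r_j)$, the two signs being equally likely. The function $v$ is smooth and positive on $[0,1]$. Since $p'=1/(2\sin^2(\pi p/2))$, we have
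\[
\Big(v_*',\ \frac1{\pi v_*}\Big)=p'\cdot\Big(\cos\frac{\pi p}2,\ \sin\frac{\pi p}2\Big).
\]
So, for small $\eps$, the vectors $w_j$ turn from the first axis to the perpendicular as $r_j$ grows. The same identity shows that $\int_0^1|w^\pm(s)|\,ds\le1/(1-\eps)$.

\smallskip
Both laws satisfy $\E|\zeta|\le c_\eps:=2\eps+v_*(\eps)+(1-\eps)^{-1}$, and $c_\eps\to1$ as $\eps\to0$.

\begin{prop}\label{p:example}
Fix $\eps$, let $H\to\infty$, and suppose that $\delta\to0$ with $\delta\ge2H^{-2}\log H$. Then the laws \eqref{e:law} satisfy
\[
b(\mu,\delta)\le(2+o(1))\frac{\log^qH}{\pi H^2},
\]
with $q=2$ for the directed law and $q=3$ for the isotropic law.
\end{prop}

\section*{Conclusion}
We have found, to leading order, the least excess connectivity at which the directed model of \cite{Tyukin} can percolate when only the mean axon length is limited. A broad distribution of lengths is necessary to attain it. It improves on the original wiring by a factor of at least order $H/R$, up to logarithms. Allowing a preferred direction gains exactly one further factor $\log(H/R)$.

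The results are asymptotic, and our error terms decay slowly, so the formulas are not numerical predictions for a particular dish. They concern straight axons grown independently of each other and of the positions of the cells. They also concern outward propagation only. We do not address strongly connected clusters or the energy-dependent dynamics of \cite{Tyukin}.

\section*{Appendix. Proofs of technical statements}
Propositions \ref{p:main}--\ref{p:fixed} are deduced from Propositions \ref{p:lower}--\ref{p:example}, whose proofs do not use them.

\subsection*{Proof of Proposition \ref{p:main}}
\emph{Lower bounds.} Let $\E|\xi|\le H$, $\zeta=\xi/H$ and $\ell=\log H$. We may assume that $\eta\le H^{-2}\ell^4$, since otherwise the bounds hold. Take $\delta=H^{-2}\ell^5$, so that $\eta/\delta\to0$. For fixed $0\le s<s'\le1$, let
\[
\mathcal A(s,s')=\{H^{-2s'}\ell^8\le|k|\le H^{-2s}\ell^{-8}\}.
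\]
This annulus has $K=(2(s'-s)+o(1))\ell$. On it, for large $H$,
\[
\delta+|k/H|^2\le2\delta\le2\ell^{-3}|k|\le K^{-2}|k| .
\]
Hence \eqref{e:den} gives $|1-z\hat D(k/H)|\le|\psi(k)|+K^{-2}|k|$. Also $|\psi(k)|\le|k|\to0$, so the numerator in Proposition \ref{p:lower}, evaluated at $k/H$, tends to one uniformly. For any fixed finite collection of disjoint annuli $\mathcal A_j$ of this kind we obtain
\begin{equation}\label{e:annuli}
\eta\ge\frac{1-o(1)}{8\pi^2H^2}\sum_j\mathcal I(\mathcal A_j).
\end{equation}
Use the single annulus $\mathcal A(0,1)$. By Proposition \ref{p:var} and \eqref{e:Delta}, $\mathcal I\ge(4\pi-o(1))K^2$ in general, and $\mathcal I\ge(2\pi-o(1))K^3$ for symmetric laws. Since $K\sim2\ell$, both bounds read $\mathcal I\ge(16\pi-o(1))\ell^q$. Thus $\eta\ge(2-o(1))\ell^q/(\pi H^2)$.

\emph{Upper bounds.} Fix $\eps$, take the appropriate law \eqref{e:law}, and define $\delta$ by $\eps\delta=(2+\eps)\ell^q/(\pi H^2)$. Then $\delta H^2\to\infty$, and Proposition \ref{p:example} gives $b(\mu,\delta)\le\eps\delta$ for large $H$. Apply Proposition \ref{p:upper} with $c_\eps H$ in place of $H$. It gives a law of mean length at most $(1+3\eps)c_\eps H$ with
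\[
\eta\le(1+6\eps)(2+\eps)\frac{\ell^q}{\pi H^2}.
\]
This law is isotropic when $q=3$. Replace $H$ by $H/((1+3\eps)c_\eps)$, let $H\to\infty$, and then let $\eps\to0$. Isotropic laws are symmetric, so all three assertions follow. $\square$

\subsection*{Proof of Proposition \ref{p:profile}}
Call $\zeta$ \emph{short} if $|\zeta|\le(H/R)^{2s}$, and \emph{long} otherwise. Split $\nu$ into the contributions of short and long vectors. Consider any subsequence along which these converge weakly, to $\nu_1$ and $\nu_2$, and along which $\Delta(\text{short})\to d_1$ and $\Delta(\text{long})\to d_2$. Put $p_i=|\nu_i|$, so that $p_1+p_2\le1$. By compactness, it suffices to identify $p_1$.

Apply \eqref{e:annuli} to $\mathcal A(0,s)$ and $\mathcal A(s,1)$. For large $H$, the event $S$ of the first annulus contains only short vectors, and that of the second only long ones.

\emph{Statement 2.} Optimality and Proposition \ref{p:var} give $p_1,p_2>0$ and
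\[
1\ge\frac{s^3}{p_1^2}+\frac{(1-s)^3}{p_2^2}\ge\frac1{(p_1+p_2)^2}\ge1 .
\]
The middle step is H\"older's inequality. Equality forces $(p_1,p_2)=(s,1-s)$.

\emph{Statement 1.} In the same way, $d_1,d_2>0$ and
\[
\pi\ge\frac{s^2}{d_1}+\frac{(1-s)^2}{d_2}\ge\frac1{d_1+d_2}\ge\pi ,
\]
where the last step is \eqref{e:Delta}. Hence $d_1=s/\pi$ and $d_1+d_2=1/\pi$. Put $\bar u=\int u\,d\nu_1$. Splitting $V$ into its short and long parts and arguing as in \eqref{e:Delta}, we get
\[
d_1\le\tfrac12Q(\nu_1,\nu_1),\qquad
d_2\le\int|\bar u\wedge u|\,d\nu_2+\tfrac12Q(\nu_2,\nu_2)\le Q(\nu_1,\nu_2)+\tfrac12Q(\nu_2,\nu_2).
\]
The final bounds add up to $\frac12Q(\nu_1+\nu_2,\nu_1+\nu_2)\le1/\pi$. So all these inequalities are equalities, with two consequences. First, by \eqref{e:iso}, the measure $\nu_1+\nu_2$ has constant density $1/\pi$ when angles are taken modulo $\pi$. In particular it has no atoms. Second, for every $u$ in the support of $\nu_2$, the function $u'\mapsto u'\wedge u$ does not take both signs on the support of $\nu_1$.

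Both measures are nonzero, because $d_1,d_2>0$. The support of $\nu_1$ therefore lies in a closed half-circle. Let $\Gamma$ be the smallest subarc containing it. A line through the origin and an interior point of $\Gamma$ strictly separates the endpoints of $\Gamma$. Such a line cannot meet the support of $\nu_2$. It follows that $\nu_1$ has density $1/\pi$ on $\Gamma$, so $\Gamma$ has length $\pi p_1$. Consequently
\[
\frac s\pi=\tfrac12Q(\nu_1,\nu_1)=\frac1{\pi^2}\int_0^{\pi p_1}\!\!\int_0^\vartheta\sin(\vartheta-\vartheta')\,d\vartheta'\,d\vartheta=\frac{\pi p_1-\sin\pi p_1}{\pi^2}.
\]
This is \eqref{e:kepler}. $\square$

\subsection*{Proof of Proposition \ref{p:fixed}}
In our units $H\ge1$. Fix $\theta\in(0,1]$ with $C_0\theta^{1/3}\le1/4$. We may assume $\eta<\theta/100$. Let $\delta>0$ satisfy $\eta/\theta\le\delta\le1/100$, and put
\[
\Omega=\{k:\ |k|\le\sqrt\delta/H,\ |k\cdot\E\xi|\le\delta\}.
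\]
Since $|1-\hat\mu(k)|\le|k\cdot\E\xi|+H^2|k|^2/2$, inequality \eqref{e:den} gives $|1-z\hat D|\le4\delta$ on $\Omega$. The numerator in Proposition \ref{p:lower} is then at least $1/2$ on $\Omega$. Hence $\eta\ge c|\Omega|/\delta^2$. In particular $\eta>0$, and we may take $\delta=\eta/\theta$.

As $|\E\xi|\le H$, we have $|\Omega|\ge c\delta^{3/2}H^{-2}$, which gives $\eta^{3/2}\ge cH^{-2}$. If $\E\xi=0$, then $|\Omega|=\pi\delta H^{-2}$, which gives $\eta^2\ge cH^{-2}$. $\square$

\subsection*{Three estimates of the overlap}
Put $\Lambda=zD*\one_W$ and $\phi(u)=u-1+e^{-u}$. Statement 1 of the next lemma is an analogue of the susceptibility bound of Aizenman and Newman \cite{AN}.

\begin{lemma}\label{l:overlap}
For every $\mu$ and every $\delta\in(0,1)$:
\begin{enumerate}
\item $\chi\ge1/(\delta+\eta)$, and hence $\E Y\le\eta/\delta$;
\item $\E\int\phi(\Lambda)\,dx\le\E Y$;
\item $\E Y\le b(\mu,\delta)/\delta$.
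\end{enumerate}
\end{lemma}

\emph{Statement 1.} Add independent extra neurons with axon law $\mu$ and intensity $\lambda<1/\chi$. Scan from the origin, following only the original neurons. The scanned set contains on average $\lambda\chi$ extra neurons. Restart from each of their tips in turn, again following only original neurons and skipping what has been scanned, and continue in this way. Each restart scans a new set of conditional mean area at most $\chi$. So generation $j$ contains on average at most $(\lambda\chi)^j$ extra neurons, and the cluster at intensity $z+\lambda$ is finite. Thus $z+1/\chi\le1+\eta$. The bound on $\E Y$ follows from \eqref{e:mom}.

\emph{Statement 2.} Fix $x\notin U$. The neurons with tips in $x+U$ form a Poisson process independent of the other neurons. Let $W^x\subset W$ be the set scanned when they are deleted. Then $x\in W$ exactly when a deleted neuron has its cell body in $W^x$. Given $W^x$, the number of such neurons is Poisson with mean $z(D*\one_{W^x})(x)\le\Lambda(x)$. Therefore
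\[
\Prob(x\in W)\le\E\big[1-e^{-\Lambda(x)}\big]=\E\big[\Lambda(x)-\phi(\Lambda(x))\big].
\]
Integration gives $\chi\le1+z\chi-\E\int\phi(\Lambda)$, which is the claim.

\emph{Statement 3.} Let $F_*\ge F$ count the discs of the dominating branching walk. Put $G=\E F_*=\beta*\sum_{j\ge0}z^jD^{*j}$. Consider ordered pairs of particles whose last common ancestor is the root. Because the offspring form a Poisson process, these pairs contribute $\beta^2+2\beta(G-\beta)+(G-\beta)^2=G^2$ to $\E F_*^2$. Summing over all possible last common ancestors gives $\E\int F_*^2=\|G\|_2^2/\delta$. Since $\E\int F_*=1/\delta$,
\[
\E Y\le\tfrac12\,\E\int F_*(F_*-1)=\frac{\|G\|_2^2-\|\beta\|_2^2}{2\delta}.
\]
Now use $\hat G=\hat\beta/(1-z\hat D)$ and Plancherel's identity. $\square$

\subsection*{Proof of Proposition \ref{p:lower}}
Take $\theta\in(0,1]$ with $\theta\ge\eta/\delta$. By Lemma \ref{l:overlap},
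\[
\E\int\phi(\Lambda)\le\E Y\le\theta,\qquad \chi\ge(1-\theta)/\delta .
\]

\emph{A martingale identity.} For fixed $k$, put
\[
X=1+\sum_{(x,\xi)\in\mathcal C}e^{ik\cdot(x+\xi)}-z\hat\mu(k)\hat\one_W(k).
\]
Then $X-1$ is the final value of a compensated Poisson sum along the scan. This martingale has $N-1$ jumps, each of modulus one. The martingale isometry, the Burkholder--Davis--Gundy inequality and \eqref{e:mom} give
\begin{equation}\label{e:X}
\E|X|^2=\E N\ge(1-\theta)/\delta,\qquad \E|X|^4\le C\,\E N^2\le C\delta^{-3},
\end{equation}
where $C$ is absolute. By definition, $\hat F=\hat\beta X+z\hat D\hat\one_W$. Moreover $|\hat F-\hat\one_W|\le Y$ and $\hat\Lambda=z\hat D\hat\one_W$. Therefore
\begin{equation}\label{e:ident}
\big|(1-z\hat D)\hat\Lambda-z\hat D\hat\beta X\big|\le Y .
\end{equation}

\emph{Truncation.} Let $\tau=\sqrt\theta$, $\Lambda_1=\Lambda\one_{\{\Lambda\le\tau\}}$ and $Y'=\int(\Lambda-\Lambda_1)$. We have $\phi(u)\ge\frac12u^2(1-u/3)$, and $\phi(u)/u$ is increasing. Thus $\phi(u)\ge\tau u/3$ for $u>\tau$, and $\E Y'\le3\sqrt\theta$. Put
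\[
Z=Y+2Y',\qquad a=z|\hat D\hat\beta|\,|X| .
\]
Then $\E Z\le7\sqrt\theta$. From \eqref{e:ident} and $|1-z\hat D|\le2$ we get $|1-z\hat D|\,|\hat\Lambda_1|\ge(a-Z)_+$. Next,
\[
(a-Z)_+^2\ge a^2-2a\min(a,Z)\ge a^2-2a^{4/3}Z^{2/3}.
\]
By H\"older's inequality and \eqref{e:X}, $\E[a^{4/3}Z^{2/3}]\le(\E a^4)^{1/3}(\E Z)^{2/3}\le C\theta^{1/3}/\delta$. Hence, for every $k$,
\[
\E|\hat\Lambda_1(k)|^2\ge\frac{(z^2|\hat\beta\hat D|^2-C\theta^{1/3})_+}{\delta\,|1-z\hat D|^2}.
\]

\emph{Integration.} Plancherel's identity gives
\[
\theta\ge\E\int\phi(\Lambda)\ge\frac{1-\tau/3}2\,\E\int\Lambda_1^2=\frac{1-\tau/3}{8\pi^2}\int\E|\hat\Lambda_1|^2\,dk .
\]
Multiply by $\delta$, and absorb the factor $1-\tau/3$ into the term $C\theta^{1/3}$. Finally take $\theta=\eta/\delta$, or let $\theta\downarrow0$ if $\eta=0$. $\square$

\subsection*{Proof of Proposition \ref{p:upper}}
Statement 3 of Lemma \ref{l:overlap} and \eqref{e:mom} give $\chi\ge(1-\eps)/\delta$. Choose an integer $J$, depending only on $\eps$, such that
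\begin{equation}\label{e:J}
(1+\eps^2)^{J-1}\frac{\eps^3}{1280\pi J}\ge2 .
\end{equation}
Put
\[
\omega=(\delta H^2)^{1/3},\qquad M=\lceil\omega/\delta\rceil,\qquad L_0=H/\delta,\qquad L=20JL_0/\eps^2 .
\]
By the choice of $C_\eps$ we may take $\omega$ as large as needed. Implicit constants in this proof depend only on $\eps$.

\emph{The mixture.} Superpose three independent populations:
\begin{itemize}
\item \emph{ordinary} neurons, of intensity $1-\delta$, with axon law $\mu$;
\item \emph{relays}, of intensity $\lambda=(1+\eps+5\eps^2)\delta$, with axons uniform in the disc of radius $\eps L_0$;
\item \emph{bridges}, of intensity $\lambda'=\eps^3\delta/(40J)$, with axons uniform in the disc of radius $2L$.
\end{itemize}
The total intensity lies between $1$ and $1+(1+6\eps)\eps\delta$. The resulting law $\mu'$ has mean length at most $H+\lambda\eps L_0+2L\lambda'\le(1+3\eps)H$. It remains to show that this network percolates.

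\emph{One seed.} A \emph{seed} is a tip whose position $y$ has not been revealed and is, given the past, uniform on a set of area at least $\pi\eps^2L_0^2$. Let $O$ be a set determined by the past, with $|O|\le\omega^2/\delta^2$. Suppose that the region
\[
A=\{x:\ |x-y|\le4L_0/\eps^2\}\setminus O
\]
is unscanned for every possible $y$. Reveal $y$ and scan from it, staying in $A$ and following only ordinary neurons. Let $T$ be the newly scanned set. We claim that, conditionally on the past,
\begin{equation}\label{e:T}
\E|T|\ge(1-\eps-\eps^2)/\delta,\qquad \E|T|^2\le\delta^{-3}.
\end{equation}

To see this, resample the ordinary neurons outside $A$, and let $W_y\supset T$ be the set given by an unrestricted scan from $y$. Its area has the law of $|W|$, which gives the second bound. A point of $W_y\setminus T$ ends a sequence $x_1,\dots,x_{j+1}$, with $j\ge0$, that is not contained in $A$. Here $x_1,\dots,x_j$ are the cell bodies of distinct neurons on a path from $y$, and $x_{j+1}$ lies in the last disc. By Mecke's formula,
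\[
\E|W_y\setminus T|\le\sum_{j\ge0}z^j\,\Prob\big(\{x_1,\dots,x_{j+1}\}\not\subset A\big),
\]
where the $x_i$ now form a random walk from $y$. Its first step has density $\beta$ and its later steps have density $D$. Each $x_i$ has density at most $1/(\pi\eps^2L_0^2)$, because $y$ does. Each step has mean length at most $2H$. A union bound for $O$, and Markov's inequality for the total length, give
\[
\E|W_y\setminus T|\le\sum_{j\ge0}(j+1)z^j\Big(\frac{|O|}{\pi\eps^2L_0^2}+\frac{2H\eps^2}{4L_0}\Big)
\le\frac1\delta\Big(\frac1{\pi\eps^2\omega}+\frac{\eps^2}2\Big)\le\frac{\eps^2}\delta .
\]
This proves \eqref{e:T}.

Given $T$, the relays and bridges in $T$ form Poisson processes. The mean number of relays is at least
\[
(1+\eps+5\eps^2)(1-\eps-\eps^2)\ge1+2\eps^2 .
\]
Since $\lambda,\lambda'\le2\delta$, the numbers of relays and of bridges have second moments at most $6/\delta$. We reveal only the cell bodies of the relays, so their tips are new seeds.

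\emph{One square.} Tile the plane by squares of side $L$. The \emph{core} of a square is the concentric square of side $L/2$. Suppose that an unscanned square has $M$ seeds, independent and uniform in its core. We visit it in stages $j=0,\dots,J-1$.

In stage $j$ we use $M_j=\lceil(1+\eps^2)^jM\rceil$ seeds one after another, with $O$ the part of this square scanned so far. For $j<J-1$, the relays found supply the seeds of the next stage. The visit fails, and stops, if there are too few of them or if $|O|$ exceeds $\omega^2/\delta^2$. All scans stay at distance less than $5JL_0/\eps^2=L/4$ from the core, hence inside the square.

In the last stage we count the bridges found whose tips lie in the core of the right neighbor, and those whose tips lie in the core of the upper neighbor. The visit succeeds if both counts are at least $M$. Each of these cores lies within distance $2L$ of every point of the current square. So a bridge hits a given one with probability $1/(16\pi)$, and its tip is then uniform in that core. We reveal only which core, if either, is hit. These tips can therefore serve as initial seeds for the neighbors.

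By \eqref{e:T}, each seed in the last stage contributes a conditional mean of at least $\lambda'/(32\pi\delta)=\eps^3/(1280\pi J)$ to each count. By \eqref{e:J}, these means add up to at least $2M$. In an earlier stage $j$, the conditional means of the numbers of relays add up to at least $(1+2\eps^2)M_j$. Thus, as long as the area limit is respected, each of the $J+1$ counts has a sum of conditional means exceeding the required number by at least $\eps^2M/2$.

Each count minus its sum of conditional means is a martingale, which we stop if the visit stops. Its variance is $O(M/\delta)$. By Chebyshev's inequality, some count falls short with probability $O(1/(\delta M))=O(1/\omega)$. The mean scanned area is $O(M/\delta)=O(\omega/\delta^2)$, so the area limit is exceeded with probability $O(1/\omega)$. Hence a visit succeeds with conditional probability $1-O(1/\omega)$, whatever the past.

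\emph{An infinite path.} Index a quadrant of squares by $\mathbb Z_+^2$, and place $M$ independent uniform extra tips in the core of the corner square. Treat the squares in order of increasing coordinate sum. Visit the corner square, and visit any other square if its left or lower neighbor has succeeded. Each square is unscanned when its visit begins.

The successful squares therefore dominate the open cluster of the origin in independent oriented site percolation with parameter $1-O(1/\omega)$. That cluster is infinite with positive probability when the parameter is close enough to one \cite[Section 10]{Durrett}. On this event one of the $M$ initial tips reaches infinitely many neurons. By translation invariance, a tip at the origin does so with positive probability. $\square$

\subsection*{Proof of Proposition \ref{p:var}}
Put $\kappa=K^{-2}$. We use the identity
\begin{equation}\label{e:cos}
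\int_0^\infty\frac{1-\cos(ut)}{t^2}\,dt=\frac\pi2|u| .
\end{equation}

\emph{Statement 2.} Here $\psi(k)=\E(1-\cos k\cdot\zeta)\ge0$. By \eqref{e:cos}, $\int_{\mathcal A}(1-\cos k\cdot x)|k|^{-3}dk\le2\pi|x|$. If $|x|<1/(Kt_2)$ or $|x|>K/t_1$, the bound $1-\cos u\le\min(2,u^2/2)$ improves this to $4\pi|x|/K$. So $f=\psi+\kappa|k|$ satisfies
\[
\int_{\mathcal A}f\,|k|^{-3}dk\le2\pi\,\E[|\zeta|;S]+O(1/K).
\]
The statement follows from H\"older's inequality,
\[
(2\pi K)^3=\Big(\int_{\mathcal A}|k|^{-2}dk\Big)^3\le\Big(\int_{\mathcal A}f\,|k|^{-3}dk\Big)^2\int_{\mathcal A}f^{-2}dk .
\]

\emph{Statement 1.} In polar coordinates,
\[
\mathcal I(\mathcal A)=\int_{t_1}^{t_2}I(t)\,\frac{dt}t,\qquad
I(t)=\int_0^{2\pi}\Big(\frac{|\psi(t\cos\vartheta,t\sin\vartheta)|}t+\kappa\Big)^{-2}d\vartheta .
\]
We bound $1/I(t)$ for most radii and then apply the Cauchy--Schwarz inequality.

\emph{Step 1: removing the drift.} Let $\alpha=K^{-1/10}$ and $v_t=V(1/t)$, so that $|v_t|\le1$. Define
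\[
m(t)=\E\min\big(t|\zeta|^2,1/t\big),\qquad
h(t)=\E\big[\alpha t|\zeta|^2;\,t|\zeta|<1\big]+\E\big[\min(2/t,\alpha|\zeta|);\,t|\zeta|\ge1\big].
\]
Then $h\le2m$, and Fubini's theorem gives
\begin{equation}\label{e:mh}
\int_0^\infty m\,\frac{dt}t\le2,\qquad \int_0^\infty h\,\frac{dt}t\le\alpha\Big(2+\log\frac2\alpha\Big).
\end{equation}
For $|k|=t$, write $\psi(k)/t=g(k)-ik\cdot v_t/t$, where
\[
g(k)=t^{-1}\E\big[1-e^{ik\cdot\zeta}+ik\cdot\zeta\,\one_{\{t|\zeta|<1\}}\big].
\]
The function $1-e^{iu}+iu$ has modulus at most $u^2/2$, and its derivative has modulus at most $|u|$. Also $|e^{iu}-e^{iu'}|\le\min(2,|u-u'|)$. Hence
\begin{equation}\label{e:g}
|g(k)|\le2m(t),\qquad |g(k)-g(k')|\le h(t)\quad\text{if }|k|=|k'|=t,\ |k-k'|\le\alpha t .
\end{equation}
Let $\mathcal G$ be the set of $t\in[t_1,t_2]$ with $m(t)\le K^{-1/2}$. By \eqref{e:mh}, $\int_{\mathcal G}dt/t\ge K-2\sqrt K$.

\emph{Step 2: one circle.} Define
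\[
\Phi(v,x)=|v|\Big(1-\cos\frac{v\wedge x}{|v|}\Big),\qquad \Phi(0,x)=0 .
\]
Let $t\in\mathcal G$. Suppose first that $|v_t|\le\alpha^{-2}(m+\kappa)$. Then $|\psi|/t+\kappa\le3\alpha^{-2}(m+\kappa)$ on the whole circle. So
\begin{equation}\label{e:case1}
1/I(t)\le C\alpha^{-4}K^{-1/2}(m+\kappa).
\end{equation}

Suppose now that $|v_t|>\alpha^{-2}(m+\kappa)$. Choose $k_0\perp v_t$ with $|k_0|=t$, and write $g(k_0)=a+ia'$. Then $a\ge0$ and $|v_t|a=t^{-1}\E\Phi(v_t,t\zeta)$. Put $A=a+\alpha^{-1/2}(h+\kappa)$. By \eqref{e:g}, both $A$ and $|a'|$ are at most $4\alpha^{3/2}|v_t|$.

On the arc within angle $\alpha$ of $k_0$, use the variable $u=k\cdot v_t/t$. It ranges over $|u|\le|v_t|\sin\alpha$, and $|du/d\vartheta|\le|v_t|$. By \eqref{e:g} and the inequality $(x+y)^2\le(1+\alpha)(x^2+y^2/\alpha)$,
\[
\Big(\frac{|\psi(k)|}t+\kappa\Big)^2\le\big(|a+i(a'-u)|+h+\kappa\big)^2\le(1+\alpha)\big((u-a')^2+A^2\big).
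\]
The opposite arc contributes equally, since $|\psi(-k)|=|\psi(k)|$. Thus
\[
I(t)\ge\frac2{(1+\alpha)|v_t|}\int_{|u|\le|v_t|\sin\alpha}\frac{du}{(u-a')^2+A^2}\ge\frac{2\pi-O(\sqrt\alpha)}{|v_t|A},
\]
and so
\begin{equation}\label{e:case2}
\frac1{I(t)}\le\frac{1+o(1)}{2\pi}\Big(\frac{\E\Phi(v_t,t\zeta)}t+\alpha^{-1/2}(h+\kappa)\Big).
\end{equation}
By \eqref{e:mh}, the right side of \eqref{e:case1} and the last term of \eqref{e:case2} have integrals $o(1)$ over $\mathcal G$ with respect to $dt/t$. Therefore
\begin{equation}\label{e:inv}
\int_{\mathcal G}\frac{dt}{tI(t)}\le\frac{1+o(1)}{2\pi}\,\E\int_{\mathcal G}\Phi(v_t,t\zeta)\,\frac{dt}{t^2}+o(1).
\end{equation}

\emph{Step 3: freezing the drift.} We have $0\le\Phi(v_t,x)\le\min(2,|x|^2/2)$. So the radii with $t|\zeta|\notin[\alpha,1/\alpha]$ contribute at most $3\alpha$ to the expectation in \eqref{e:inv}. For the remaining $t\in\mathcal G$, with $\E'$ denoting expectation over an independent copy $\zeta'$,
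\[
|v_t-V(|\zeta|)|\le\E'\big[\,|\zeta'|\,;\ \alpha\le t|\zeta'|\le1/\alpha\big]\le m(t)/\alpha\le K^{-1/2}/\alpha .
\]
Differentiation in polar coordinates shows that $\Phi(\cdot,x)$ is Lipschitz with constant $2+|x|$. Replacing $v_t$ by $V(|\zeta|)$ on these radii therefore changes the expectation by at most
\[
3\alpha^{-2}K^{-1/2}\,\E\int_{\alpha/|\zeta|}^\infty\frac{dt}{t^2}\le3\alpha^{-3}K^{-1/2}=o(1).
\]
Such radii exist only on the event $S$. By \eqref{e:cos}, $\int_0^\infty\Phi(v,t\zeta)\,t^{-2}dt=\frac\pi2|v\wedge\zeta|$. Hence the expectation in \eqref{e:inv} is at most $\frac\pi2\Delta(S)+o(1)$. Finally,
\[
(K-2\sqrt K)^2\le\int_{\mathcal G}I(t)\frac{dt}t\int_{\mathcal G}\frac{dt}{tI(t)}\le\mathcal I(\mathcal A)\Big(\frac14\Delta(S)+o(1)\Big).
\]
All error bounds depend on $K$ alone. $\square$

\subsection*{Proof of Proposition \ref{p:example}}
Implicit constants may depend on $\eps$. The vector $\zeta$ in \eqref{e:law} has characteristic function $e^{-\Psi}$, where
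\[
\Psi(k)=\frac{\eps^2|k|^2}2-iv_0k_1+\frac1K\int_1^{e^K}\E\big[1-e^{irk\cdot w}\big]\frac{dr}{r^2}.
\]
Here $w$ has the law of $w_j$ given $r_j=r$. Substitute $k/H$ for $k$ in \eqref{e:b}, which produces a factor $H^{-2}$. We must show that the remaining integral is at most $(4\pi+o(1))K^2$ for the directed law and $(2\pi+o(1))K^3$ for the isotropic law.

The disc $|k|\le Ke^{-K}$ contributes at most $\pi$, since $|1-z\hat D|\ge\delta\ge Ke^{-K}$. For $|k|\ge K^{-1/2}$, the integrand is at most $(1-e^{-\eps^2|k|^2/2})^{-2}-1$. This region contributes $O(K)$.

There remains the annulus $\mathcal A=\{Ke^{-K}\le|k|\le K^{-1/2}\}$. All estimates below are uniform on it. We have $|\Psi|=O(|k|)=o(1)$ and $z\hat\beta(k/H)=e^{-\gamma}$ with $0\le\gamma=o(1)$. Since $\operatorname{Re}\Psi\ge0$,
\[
|1-z\hat D(k/H)|=(1+o(1))|\gamma+\Psi|\ge(1-o(1))|\Psi| .
\]
So it suffices to bound $\int_{\mathcal A}|\Psi|^{-2}dk$.

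Let $E_k=[K^{-1/2}/|k|,\ K^{1/2}/|k|]$, an interval contained in $[1,e^K]$. For a bounded vector $w$ not depending on $r$, identity \eqref{e:cos} gives
\begin{equation}\label{e:window}
\int_{E_k}\big(1-\cos(rk\cdot w)\big)\frac{dr}{r^2}=\frac\pi2|k\cdot w|+O(K^{-1/2}|k|).
\end{equation}

\emph{Isotropic law.} Here $\E|k\cdot w|=2|k|/\pi$, so $\Psi(k)\ge(1-o(1))|k|/K$. Hence $\int_{\mathcal A}|\Psi|^{-2}dk\le(2\pi+o(1))K^3$.

\emph{Directed law.} Put $\sigma=K^{-1}\log(1/|k|)\in[0,1]$. For $r\in E_k$ we have $w^\pm(K^{-1}\log r)=w^\pm(\sigma)+O(K^{-1}\log K)$. Using the frozen vectors $w^\pm(\sigma)$ thus changes the integral in \eqref{e:window} by $O(|k|K^{-1}\log^2K)$. The average of $|k\cdot w^+(\sigma)|$ and $|k\cdot w^-(\sigma)|$ is at least $|k_2|/(\pi v(\sigma))$. Therefore
\begin{equation}\label{e:re}
\operatorname{Re}\Psi(k)\ge\frac{|k_2|}{2Kv(\sigma)}-o(|k|/K).
\end{equation}
Next, writing $s=K^{-1}\log r$,
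\[
-\operatorname{Im}\Psi(k)=v(0)k_1+\frac1K\int_1^{e^K}\sin\big(rv'(s)k_1\big)\cos\Big(\frac{rk_2}{\pi v(s)}\Big)\frac{dr}{r^2}.
\]
For $r\le1/|k|$, the product of the sine and cosine is $rv'(s)k_1+O(r^3|k_1||k|^2)$. This range contributes $(v(\sigma)-v(0))k_1+O(|k_1|/K)$. For $r>1/|k|$, use $|\sin x|\le\sqrt{|x|}$. This range contributes $O(K^{-1}\sqrt{|k_1||k|})$, and $K^{-1}\sqrt{|k_1||k|}\le K^{-1/2}(|k_1|+|k|/K)$. Hence
\begin{equation}\label{e:im}
-\operatorname{Im}\Psi(k)=v(\sigma)k_1+o\big(|k_1|+|k|/K\big).
\end{equation}
The function $v$ is bounded above and away from zero. So \eqref{e:re} and \eqref{e:im} give
\[
|\Psi(k)|^2\ge(1-o(1))\Big(v(\sigma)^2k_1^2+\frac{k_2^2}{4K^2v(\sigma)^2}\Big).
\]
For $a_1,a_2>0$ we have $\int_0^{2\pi}(a_1^2\cos^2\vartheta+a_2^2\sin^2\vartheta)^{-1}d\vartheta=2\pi/(a_1a_2)$. Here $a_1a_2=1/(2K)$ on every circle. Since the logarithmic width of $\mathcal A$ is at most $K$, we conclude that $\int_{\mathcal A}|\Psi|^{-2}dk\le(4\pi+o(1))K^2$. $\square$

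\end{document}
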